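# Causal phenotype networks without QTL mapping: Sample size thresholds for additive polygenic traits in experimental crosses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal inference in systems genetics relies on quantitative trait loci (QTLs) to orient the edges of a phenotype network. We determine how large a cross must be for this to work when the phenotypes are polygenic. We consider a fixed linear acyclic network with unrestricted residual covariance, driven by an average of $K$ additive QTLs. Their positions are uniformly random, and their direct effects are conditionally independent and normal. The cross has $n$ individuals and $\ell\le n$ chromosomes of one Morgan, without interference. If adjacent phenotypes differ in their patterns of direct genetic effects, the network can be recovered consistently if and only if $n\ell/K^{4/3}\to\infty$. At this threshold, for $\ell=o(n)$, we find the exact limiting error in choosing between two models with the same genetic and residual covariances. In contrast, no method maps QTLs asymptotically better than chance when $n\ell=o(K^2/\log^2K)$. Finally, no design with bounded genotype codes, even a sequential one, can distinguish two such models using $o(K^{2/3})$ phenotyped individuals. A cross with $\ell=n$ attains this exponent.

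## 1. Introduction

Genotypes in an experimental cross are randomized, and this makes it possible to separate phenotype networks that are otherwise Markov equivalent [Schadt et al. (2005), Chaibub Neto et al. (2010)]. Chaibub Neto et al. showed that equivalence is broken when every pair of adjacent phenotypes has a QTL affecting only one of them. They argued that errors in the estimated genetic architecture carry over to the network, and so proposed to infer the two jointly. In their simulations the true network ranked first in 84% of data sets with strong signals and in 2% with weak signals. Others have also warned that causal inference may require very large crosses [Li et al. (2010)].

Two questions follow. How large must a cross be before its QTLs break Markov equivalence? And how much of the genetic architecture must be learned along the way? Both matter most for complex traits, where many linked loci of small effect produce mapping peaks that correspond to no single gene [Visscher and Haley (1996), Wallin et al. (2021)].

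In this paper we answer both questions for linear acyclic networks with about $K$ randomly placed additive QTLs. The answers depend on $n\ell$, which is proportional to the number of crossovers in the experiment. Under the model of Section 2 and the separation condition of Section 3, they are as follows.

| Size of the cross | Network | QTL positions |
|---|---|---|
| $n\ell\ll K^{4/3}$ | Every causal order has a model that cannot be told from the truth | No better than chance |
| $n\ell\asymp K^{4/3}$, $\ell\ll n$ | Explicit limiting error probability | No better than chance |
| $K^{4/3}\ll n\ell\ll K^2/\log^2K$ | Recovered with probability tending to one | No better than chance |

Thus the network can be learned long before any QTL can be located.

The exponent has a simple heuristic explanation. A cross resolves about $J=\sqrt{n\ell}$ genomic windows. Each contains about $K/J$ QTLs, so its total effect has excess kurtosis of order $J/K$. This kurtosis carries the causal order, and it can be measured to accuracy $J^{-1/2}$. The two balance when $J^3=K^2$.

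Section 2 describes the model, and Section 3 gives a score that identifies the causal order. Section 4 turns the score into an estimator. Section 5 shows that no method succeeds with a cross of smaller order and derives the exact error at the threshold. Section 6 treats QTL mapping, and Section 7 treats sequential designs. The Discussion compares the results with earlier work. All proofs are in the Supplement that follows it.

## 2. Polygenic network model

The genome consists of $\ell$ chromosomes of one Morgan, and $\mu$ is the uniform probability measure on it. We use Haldane's recombination model. Independently on each chromosome, a gamete starts at $\pm1$ with equal probabilities and changes sign at the points of a Poisson process of rate one. The genotype $x_i(s)$ of individual $i$ at position $s$ is $\nu^{-1/2}$ times the sum of $\nu$ independent gametes, with $\nu=1$ for a backcross and $\nu=2$ for an F2. Genotypes of different individuals are independent. Within a chromosome, $E\,x_i(s)x_i(u)=e^{-2|s-u|}$.

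The number of QTLs is Poisson with mean $K$. Independently of the others, QTL $k$ has a position $s_k\sim\mu$ and an independent *pattern* $w_k\in[0,\infty)^T$. The law of $w$ has bounded support, and $Ew_t>0$ for each phenotype $t=1,\dots,T$. Given the pattern, the direct effects $\theta_{kt}\sim N(0,w_{kt})$ are independent. The phenotypes satisfy

$$
y_{ti}=\sum_{v\in \mathrm{pa}(t)}\beta_{tv}y_{vi}+K^{-1/2}\sum_k\theta_{kt}x_i(s_k)+\varepsilon_{ti},
\tag{2.1}
$$

where the nonzero entries of $B=(\beta_{tv})$ form a directed acyclic graph (DAG). The error vectors $\varepsilon_i$ are independent and centered normal, with a common positive definite covariance. Genotypes, QTLs and errors are mutually independent.

With total effects $\xi_k=(I-B)^{-1}\theta_k$, equation (2.1) becomes

$$
y_i=K^{-1/2}\sum_k\xi_kx_i(s_k)+e_i,\qquad G=E\,\xi\xi',\qquad R=E\,e_ie_i'.
\tag{2.2}
$$

A *model* $\mathcal M$ consists of $B$, the law of $w$, and $R$. We write $P$ for the law of the data, averaged over the unobserved QTLs. Throughout, the model is fixed, $n,K\to\infty$, and $\ell$ may vary subject to $1\le\ell\le n$. Constants $C$ do not depend on $n$, $K$ or $\ell$.

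**Remarks.** (1) With independent errors, and conditional on the QTLs, (2.1) is the additive case of the homogeneous conditional Gaussian regression (HCGR) model of Chaibub Neto et al. (2010). (2) Because $R$ is unrestricted, the model also covers normal environmental confounders and normal measurement error. (3) Every QTL may act directly on every phenotype. The restriction is that the signs of its direct effects are independent.

## 3. Causal order and pleiotropy

In this section we show that second moments leave the causal order open, while fourth moments determine it.

**Definition 1.** A model is *separated* if $w_v/Ew_v\ne w_t/Ew_t$ with positive probability for every edge $v\to t$. Two models are *twins* if they have the same $G$ and $R$.

Separation holds if, for each edge, a positive fraction of QTLs acts directly on one endpoint and not the other. This is the polygenic form of the condition of Chaibub Neto et al. (2010).

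For an ordering $\pi$ of the phenotypes, regress each $\xi_t$ linearly on its predecessors. Let $B^\pi$ contain the coefficients, and let $\sigma_t^2$ be the residual variances. Write the standardized residuals as $(c_t^\pi)'\xi$. All of these depend only on $G$ and $\pi$.

Every model has a separated twin with causal order $\pi$. To construct it, use the coefficients $B^\pi$, keep $R$, and let each QTL act on one uniformly chosen phenotype $t$ with variance $T\sigma_t^2$. If the original errors are independent with variances proportional to $Ew_t$, then $R$ is proportional to $G$, and these twins also have independent errors.

Now define the score

$$
S(\pi)=\sum_{t=1}^T E\{(c_t^\pi)'\xi\}^4 .
$$

**Result 1.** *In a separated model, the maximizers of $S$ are exactly the topological orders of the true DAG. For each of them, $B^\pi=B$.*

A wrong order mixes the direct effects on different phenotypes. The QTLs then look more pleiotropic than they are, and the score falls. No faithfulness assumption is needed.

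## 4. Network inference without QTL mapping

Divide the genome into $J=\ell\lceil\sqrt{n/\ell}\rceil$ windows of length $2h=\ell/J$, with centers $\bar s_j$. Note that $\sqrt{n\ell}\le J\le2\sqrt{n\ell}$. We need markers only at the centers and ends of the windows. Put

$$
U_{ij}=2\cosh(2h)\,x_i(\bar s_j)-x_i(\bar s_j-h)-x_i(\bar s_j+h).
$$

Direct calculation shows that $\psi_j(s)=E\,x_i(s)U_{ij}$ equals $2\sinh\{2(h-|s-\bar s_j|)\}$ inside window $j$ and vanishes elsewhere. This is the screening property of flanking markers used in composite interval mapping [Zeng (1993)].

Let $Z_{ij}=y_iU_{ij}/(\int\psi_j^2\,d\mu)^{1/2}$. For $a\in\mathbb R^T$ and $p=2,4$, define

$$
\hat m_p(a)=\frac1J\sum_{j=1}^J\binom np^{-1}\sum_{i_1<\dots<i_p}\ \prod_{r=1}^p a'Z_{i_rj}.
$$

The estimator has three steps.

1. Define the symmetric matrix $\hat G$ by $a'\hat Ga=\hat m_2(a)$, and compute $\hat B^\pi$ and $\hat c_t^\pi$ from it. Return the empty graph if $\hat G$ is not positive definite.
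2. Choose $\hat\pi$ to maximize $\hat S(\pi)=\sum_t\hat m_4(\hat c_t^\pi)$, and set $\hat B=\hat B^{\hat\pi}$.
3. Report the edge $v\to t$ if $|\hat\beta_{tv}|>|\hat S(\hat\pi)/J|^{1/4}$.

**Result 2.** *Suppose the model is separated and $n\ell/K^{4/3}\to\infty$. Then the reported graph is the true DAG with probability tending to one, and*

$$
\hat B-B=O_P\{(n\ell)^{-1/4}+K^{-1/2}\}.
$$

The estimator does not use $K$, $R$ or the law of $w$. The proof also applies to nonnormal errors with any mean and finite variance.

## 5. Limits to causal inference in a cross

We now allow any method, complete genotypes and known $K$. For two specified models, let

$$
\mathrm{err}(\mathcal M,\mathcal M^*)=\tfrac12\int\min(dP,dP^*).
$$

This is the smallest possible average of the two error probabilities of a test between them. The value $1/2$ corresponds to guessing.

We begin with an arbitrary fixed panel of bounded measurable genotype functions, which need not come from a cross. Write $x(s)=(x_1(s),\dots,x_n(s))'$, and define the relationship matrix and the *resolution* of the panel by

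$$
A=\int x(s)x(s)'\,d\mu(s),\qquad D=\sup_s\,x(s)'(A+I)^{-1}x(s).
$$

The stacked phenotypes $y$ have covariance $\Sigma=A\otimes G+I\otimes R$. Let $Q=N(0,\Sigma)$ be the corresponding infinitesimal model, which is the same for all twins. For a random QTL $(s,\xi)$, put

$$
\zeta=\Sigma^{-1/2}\{x(s)\otimes\xi\},\qquad f=\frac{E\,\zeta^{\otimes4}}{24K},\qquad W=\langle f,H_4(\Sigma^{-1/2}y)\rangle.
$$

Here $H_4$ is the fourth Hermite tensor, the multivariate form of $z^4-6z^2+3$. Under $Q$, the statistic $W$ has mean zero and variance $\tau^2=24\|f\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

**Result 3.** *For any sequence of fixed panels with $D=O(K^{2/3})$ and $\log n=O(\log K)$,*

$$
dP/dQ=\exp(W-\tau^2/2)+o_Q(1).
$$

*For any twins,*

$$
\mathrm{err}(\mathcal M,\mathcal M^*)=\Phi(-\delta/2)+o(1),\qquad \delta^2=24\|f-f^*\|_F^2\le CD^3/K^2,
$$

*where $\Phi$ is the standard normal distribution function.*

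In this range, therefore, a statistic of degree four carries all the information for choosing between twins.

To evaluate $\delta$ for a cross, choose vectors $a_1,\dots,a_T$ and numbers $g_t>0$ with $Ga_t=g_tRa_t$ and $a_t'Ga_v=1\{t=v\}$. For $\mathbf t=(t_1,\dots,t_4)$, let $\kappa_{\mathbf t}=E\prod_{r=1}^4a_{t_r}'\xi$. Define $\kappa^*_{\mathbf t}$ in the same way for the twin.

**Result 4.** *Consider twins in the cross of Section 2.*

*(i) If $n\ell=o(K^{4/3})$, then $\mathrm{err}\to1/2$. If $n\ell=O(K^{4/3})$, then $\liminf\mathrm{err}>0$.*

*(ii) If $n\ell/K^{4/3}\to c\in(0,\infty)$ and $\ell=o(n)$, then $\mathrm{err}\to\Phi(-\delta_\infty/2)$, where*

$$
\delta_\infty^2=\frac{c^{3/2}}{24}\sum_{\mathbf t}(\kappa_{\mathbf t}-\kappa^*_{\mathbf t})^2\,
\frac{\sqrt{g_{t_1}g_{t_2}g_{t_3}g_{t_4}}}{\sqrt{g_{t_1}}+\sqrt{g_{t_2}}+\sqrt{g_{t_3}}+\sqrt{g_{t_4}}}.
\tag{5.1}
$$

Any model with an edge $v\to t$ has a separated twin in which $t$ precedes $v$. Applying Result 4(i) along subsequences and using Result 2, we obtain the main conclusion.

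**Result 5.** *Let $T\ge2$. In the cross of Section 2, an estimator of the DAG that is consistent at every separated model exists if and only if $n\ell/K^{4/3}\to\infty$. The same holds within the class of separated models with independent errors.*

As an example, take two phenotypes with genetic correlation $\rho\ne0$ and $G=gR$. Compare $Y_1\to Y_2$ with its twin $Y_1\leftarrow Y_2$, where in both models each QTL acts directly on one phenotype, chosen with probability $1/2$ as in Section 3.

Then $\kappa=6(u_1^{\otimes4}+u_2^{\otimes4})$ for an orthonormal basis $u_1,u_2$. The tensor $\kappa^*$ has the same form in another such basis, and the squared inner products between the bases are $\rho^2$ and $1-\rho^2$. Hence $\|\kappa-\kappa^*\|_F^2=288\rho^2(1-\rho^2)$, and under the conditions of Result 4(ii),

$$
\mathrm{err}=\Phi\left(-\frac{\sqrt3}{2}\,|\rho|\sqrt{1-\rho^2}\ \frac{(gn\ell)^{3/4}}{K}\right)+o(1).
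$$

For $K=1000$, $\ell=15$, $g=1$ and $\rho^2=1/2$, the limiting formula gives an error of 36% with 500 individuals. It gives 5% with about 4000.

## 6. QTL mapping and network inference

A mapping method reports a data-dependent measurable subset $\hat{\mathcal S}$ of the genome. For a set $\mathcal W$ of patterns, let $N_{\mathcal W}(\hat{\mathcal S})$ count the QTLs in $\hat{\mathcal S}$ with pattern in $\mathcal W$. For instance, $\mathcal W=\{w:w_t>0\}$ selects the direct QTLs of phenotype $t$. A set chosen without looking at the data has expected count $K\Pr(w\in\mathcal W)\,E\mu(\hat{\mathcal S})$.

**Result 6.** *Suppose $n\ell=o(K^2/\log^2K)$ in the cross of Section 2. Uniformly over $\mathcal W$ and over all mapping methods, including those that know the true model,*

$$
E\,N_{\mathcal W}(\hat{\mathcal S})\le\{1+o(1)\}\,K\Pr(w\in\mathcal W)\,E\mu(\hat{\mathcal S})+o(1).
$$

The bound covers very small sets. If a method reports one interval whose length is a fraction $\epsilon$ of the mean distance between QTLs, that interval contains a QTL with probability at most $\epsilon+o(1)$. Yet for $K^{4/3}\ll n\ell\ll K^2/\log^2K$, the same data reveal every edge and direction of a separated model.

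## 7. Sequential designs

One might hope to do better by selective phenotyping [Jin et al. (2004)], by breeding from extreme individuals or by genome editing. We cover these by letting the experimenter choose each genotype function $x_i$ freely, subject to $|x_i(s)|\le c_0$. The choice may depend on all earlier genotypes and phenotypes, and on randomness independent of the QTLs and errors. The QTLs stay the same throughout, and $n$ counts all phenotyped individuals.

**Result 7.** *For any twins there is a constant $C$, depending only on the two models and $c_0$, such that for all $n$, $K$ and $\ell$ and every sequential design,*

$$
\mathrm{err}(\mathcal M,\mathcal M^*)\ge\tfrac12-Cn^{3/2}/K.
$$

By Result 2, a cross with $\ell=n$ succeeds as soon as $n/K^{2/3}\to\infty$. Thus $2/3$ is the best exponent over all designs, and enough recombination attains it without any selection.

## 8. Discussion

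We have found the order of the sample size at which polygenic variation orients a phenotype network. For a fixed genome it is $K^{4/3}$, while mapping requires at least about $K^2$, up to logarithms. Between the two, the network is learned by averaging over a genetic architecture that cannot itself be estimated.

The use of nonnormality to find causal order comes from independent component analysis [Comon (1994), Shimizu et al. (2006)]. Sources with dependent variances were studied by Hyvärinen and Hurri (2004), and Result 1 belongs to this line of work. O'Connor and Price (2018) used fourth moments of marker effects to assess causation between human traits.

The closest genetic work we know is Mo and Zhao (2026). They estimate reciprocal effects between two traits from noise-corrected fourth moments, without selecting instruments. They allow feedback, which we do not. Their theory assumes weak dependence along the genome and a fourth-order contrast that stays bounded away from zero. In a polygenic cross, whole chromosomes are linked, and the contrast tends to zero at the threshold. To our knowledge the threshold, the exact error, the gap from mapping and the sequential bound are new.

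Duval (2014) and Carpentier, Duval and Mariucci (2021) determined when independent increments of a jump process look Gaussian. For $J$ increments and $K$ symmetric jumps, the relevant scale is $J^{3/2}/K$. Results 3 and 7 obtain this scale for dependent measurements from arbitrary panels and for sequential designs. The resolution $\sqrt{n\ell}$ parallels the theory of diffusions observed with noise [Reiß (2011)]. Our identification of the likelihood ratio through its second moment follows an idea from random graph theory [Janson (1995)].

Variance components have also been used to infer networks [Kruijer et al. (2020)]. If errors are known to be independent and heritabilities differ, $G$ and $R$ can themselves orient an edge [Heath et al. (1993)]. Within the independent-error class, our lower bound is therefore a worst-case statement. With unrestricted $R$ it applies at every model with an edge.

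The results concern a fixed number of phenotypes and many small additive effects spread uniformly over the map. They do not cover major loci, dominance, epistasis or crossover interference. They also exclude unmeasured heritable confounders, which would correlate the signs of direct effects. The estimator of Section 4 attains the optimal order of sample size, but we do not claim that it attains the constant in (5.1).

## Supplement: Proofs

We write $\|\cdot\|$ for operator norms. Besides standard stochastic calculus, we use three published facts.

* **Matrix Bernstein inequality** [Tropp (2012)]. Let $X_k$ be independent centered symmetric $N\times N$ matrices with $\|X_k\|\le b$ and $\|\sum EX_k^2\|\le v$. Then $\Pr(\|\sum X_k\|\ge u)\le2N\exp\{-u^2/(2v+2bu/3)\}$.
* **Contraction criterion** [Nualart and Peccati (2005)]. Let $z$ be standard normal, and let $f$ range over a sequence of symmetric 4-tensors with $24\|f\|_F^2\to\tau^2$. If the contractions of $f$ with itself over $r=1,2,3$ indices tend to zero in Frobenius norm, then $\langle f,H_4(z)\rangle\to N(0,\tau^2)$ in law.
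* **Mecke equation** [Last and Penrose (2017)]. For a Poisson process $\omega$ with intensity measure $\lambda$ and $F\ge0$, we have $E\sum_{p\in\omega}F(p,\omega)=\int EF(p,\omega\cup\{p\})\,\lambda(dp)$.

### S1. Proof of Result 1

Put $\bar w_t=w_t/Ew_t$ and $\Lambda=\mathrm{diag}(Ew_t)^{-1/2}(I-B)$. Let $\Lambda_\pi$ have rows $(c_t^\pi)'$. Both matrices whiten $G$, so $\Lambda_\pi=O\Lambda$ with $O$ orthogonal. Given $w$, the coordinates of $\Lambda\xi$ are independent $N(0,\bar w_t)$. By Jensen's inequality,

$$
S(\pi)=3\sum_jE\Big(\sum_tO_{jt}^2\bar w_t\Big)^2\le3\sum_{j,t}O_{jt}^2E\bar w_t^2=3\sum_tE\bar w_t^2 .
$$

If $\pi$ is topological, $\theta_t$ is uncorrelated with the predecessors of $\xi_t$. Then $B^\pi=B$ and $O=I$, so equality holds.

Conversely, suppose equality holds. Partition the phenotypes into classes on which the $\bar w_t$ agree almost surely. By strict convexity, each row of $O$ is supported in one class. For a class $\mathcal I$, let $\mathcal I^+$ index the rows supported in it. Since $O$ is orthogonal, the block $O[\mathcal I^+,\mathcal I]$ is square and orthogonal, and

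$$
\Lambda_\pi[\mathcal I^+,\mathcal I^+]=O[\mathcal I^+,\mathcal I]\ \Lambda[\mathcal I,\mathcal I^+].
$$

The left side is triangular in the order $\pi$, with positive diagonal. Hence every $\Lambda[\mathcal I,\mathcal I^+]$ is nonsingular. Choosing a nonzero term from each determinant gives a permutation $p$ that maps each $\mathcal I$ onto $\mathcal I^+$ and has $\Lambda_{t,p(t)}\ne0$ for all $t$. Acyclicity forces $p$ to be the identity, so $\mathcal I^+=\mathcal I$.

By separation there are no edges inside a class, so $\Lambda[\mathcal I,\mathcal I]$ is diagonal with positive entries. Thus $O[\mathcal I,\mathcal I]$ is orthogonal and triangular with positive diagonal, and it must be the identity. Therefore $\Lambda_\pi=\Lambda$, and $\pi$ is topological. ∎

### S2. Proof of Result 2

Fix $a\in\mathbb R^T$. Let $E_0$ denote expectation given all QTL positions and effects. Under $E_0$ the individuals are independent and identically distributed.

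*Window effects.* The variables

$$
b_j=E_0\,a'Z_{ij}=\Big(K\int\psi_j^2\,d\mu\Big)^{-1/2}\sum_k\psi_j(s_k)\,a'\xi_k
$$

are independent, identically distributed, symmetric and compound Poisson. We have $\int\psi_j^r\,d\mu\asymp h^r/J$, so their cumulants of order $2r$ are $O\{(J/K)^{r-1}\}$. Put

$$
\lambda=\frac{\int\psi_j^4\,d\mu}{K(\int\psi_j^2\,d\mu)^2}\asymp\frac JK,\qquad
\epsilon^2=\frac{1+\lambda}{J}\asymp\frac1J+\frac1K.
$$

Then

$$
Eb_j^2=a'Ga,\qquad Eb_j^4=3(a'Ga)^2+\lambda E(a'\xi)^4,\qquad Eb_j^{2r}\le C(1+\lambda)^{r-1}\quad(1\le r\le4).
\tag{S.1}
$$

*Covariance between windows.* Let $\Gamma$ be the $J\times J$ covariance matrix of $(a'Z_{ij})_j$ under $E_0$. We show that $\|\Gamma\|=O_P(n)$.

On each chromosome, $dx=-2x\,ds+d\eta$. Here $\eta$ is a martingale with $\langle\eta\rangle_s=4s$, and $[\eta]$ is $4/\nu$ times a Poisson process of rate $\nu$. Thus $x(s)=e^{-2s}x(0)+\int_0^se^{-2(s-u)}d\eta_u$. The chromosome therefore contributes $\phi(0)x(0)+\int\phi\,d\eta$ to $a'y$, where

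$$
\phi(u)=K^{-1/2}\sum_{s_k\ge u}e^{-2(s_k-u)}a'\xi_k
$$

and the sum is over that chromosome.

Let $F$ be the sum of $\sup_u\phi(u)^2$ over chromosomes. Since $e^{-2u}\phi(u)$ is a martingale in reverse time, Doob's inequality bounds the mean of each term by $C/\ell$. Hence $EF\le C$.

Place the chromosomes end to end, and put the error and all initial gamete values in the initial $\sigma$-field. Then $a'y$ is the final value of a martingale $Y$ with $dY=\phi\,d\eta$ and $E_0Y_u^2\le C(1+F)$. Also,

$$
U_j=e^{2h}\{x(\bar s_j)-e^{-2h}x(\bar s_j-h)\}-\{x(\bar s_j+h)-e^{-2h}x(\bar s_j)\}.
$$

This is the integral against $d\eta$ of a uniformly bounded deterministic function supported in window $j$. So for a unit vector $(v_j)$, the sum $\sum_jv_jU_j$ is the final value of $V=\int\chi\,d\eta$, with $\chi$ deterministic and $\int\chi^2du\le Ch$.

Integration by parts gives

$$
YV=\int Y_-\chi\,d\eta+\int V_-\phi\,d\eta+\int\phi\chi\,d[\eta].
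$$

By the Itô isometry, the first two terms have second moments at most $C(1+F)h$. The third has second moment $16(\int\phi\chi)^2+(16/\nu)\int\phi^2\chi^2\le CFh$. Dividing by $\int\psi_j^2d\mu\asymp h^2/J$ gives

$$
\|\Gamma\|\le C(1+F)J/h\le C(1+F)n.
$$

*Moment estimates.* Let $\Gamma^{\circ r}$ be the entrywise power of $\Gamma$. It is a principal submatrix of $\Gamma^{\otimes r}$, so $\|\Gamma^{\circ r}\|\le\|\Gamma\|^r$. We have $E_0\hat m_p(a)=J^{-1}\sum_jb_j^p$, and Hoeffding's decomposition gives

$$
\mathrm{var}_0\,\hat m_p(a)=\frac1{J^2}\sum_{r=1}^p\frac{\binom pr^2}{\binom nr}\sum_{j,l}b_j^{p-r}b_l^{p-r}\Gamma_{jl}^r
\le\frac{C(1+F)^p}{J^2}\sum_{r=1}^p\sum_jb_j^{2(p-r)}.
$$

Combining this with (S.1) and Chebyshev's inequality for $J^{-1}\sum_jb_j^p$, we obtain

$$
\hat m_2(a)=a'Ga+O_P(\epsilon),\qquad
\hat m_4(a)-3\hat m_2(a)^2=\lambda E(a'\xi)^4+O_P\{(1+\lambda)\epsilon\}.
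$$

These are polynomials of fixed degree in $a$, so the bounds are uniform on bounded sets.

Next, $(1+\lambda)\epsilon/\lambda\to0$. Indeed, this ratio is at most $2\epsilon$ when $\lambda\ge1$, and at most $CK/J^{3/2}$ when $\lambda<1$. Since $\hat c_t^\pi\to c_t^\pi$ in probability and $\hat m_2(\hat c_t^\pi)=1$, it follows that

$$
\hat S(\pi)=3T+\lambda\{S(\pi)+o_P(1)\}.
$$

By Result 1, $\hat\pi$ is topological with probability tending to one. As $B^\pi$ is a smooth function of $G$, we get $\hat B-B=O_P(\epsilon)$. The threshold in step 3 is of exact order $\epsilon^{1/2}$ in probability, so it separates zero from nonzero coefficients. ∎

### S3. Proof of Result 3

Replace $y$ by $\Sigma^{-1/2}y$, so that $Q=N(0,I)$. Given $(s,w)$, the vector $\zeta$ is $N(0,M)$, where $M$ has rank at most $T$. Since $w$ is bounded and $\Sigma\succeq C^{-1}(A+I)\otimes I$,

$$
EM\preceq I,\qquad \operatorname{tr}M\le d:=CD.
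$$

By assumption $d^3/K^2=O(1)$, so $d/K\to0$ and $d^4/K^3\to0$. Given $\omega=\{(s_k,w_k)\}$, we have

$$
y\sim N(0,I+\Delta),\qquad\Delta=K^{-1}\sum_kM_k-EM.
$$

A tilde will denote an independent copy.

*Step 1: Three bounds.* Apply the matrix Bernstein inequality with $b=v=d/K$ to binomial approximations of the Poisson process, and pass to the limit. This gives

$$
\Pr(\|\Delta\|>u)\le2nT\exp\{-Ku^2/(3d)\},\qquad0<u\le1.
\tag{S.2}
$$

In particular, $\|\Delta\|\to0$ in probability.

Regard $\Delta$ as a vector in the space of symmetric matrices. Its covariance operator is $\mathcal CX=K^{-1}E\{M\operatorname{tr}(MX)\}$. From $\{\operatorname{tr}(MX)\}^2\le\operatorname{tr}M\operatorname{tr}(MX^2)$ we get $\|\mathcal C\|\le d/K$. Since $0\le\operatorname{tr}(M\tilde M)\le d^2$ and $E\operatorname{tr}(M\tilde M)\le d$,

$$
\|\mathcal C\|_F^2=K^{-2}E\{\operatorname{tr}(M\tilde M)\}^2\le d^3/K^2.
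$$

For a self-adjoint operator $\mathcal A$, the cumulant formula for Poisson sums gives $E\langle\Delta,\mathcal A\Delta\rangle=\operatorname{tr}(\mathcal{AC})$ and

$$
\mathrm{var}\langle\Delta,\mathcal A\Delta\rangle=2\operatorname{tr}\{(\mathcal{AC})^2\}+K^{-3}E\langle M,\mathcal AM\rangle^2=O(\|\mathcal A\|^2).
\tag{S.3}
$$

Finally, for $r=1,2,3$, conditional normality gives

$$
E(\zeta\zeta')^{\otimes r}\preceq E(|\zeta|^{2r-2}\zeta\zeta')\otimes I\preceq Cd^{r-1}I.
$$

Let $f_{[r]}$ be $f$ arranged as a matrix with $r$ row indices and $4-r$ column indices. The Cauchy–Schwarz inequality yields

$$
\|f_{[r]}\|\le Cd/K\to0.
\tag{S.4}
$$

Gaussian integration also gives

$$
\tau^2=\frac{E\langle\zeta,\tilde\zeta\rangle^4}{24K^2}=\frac{\|\mathcal C\|_F^2}{8}+\frac{u_0}{4},\qquad
u_0=K^{-2}E\operatorname{tr}(M\tilde MM\tilde M)\le\|\mathcal C\|_F^2.
\tag{S.5}
$$

This proves the bound on $\delta$. By passing to subsequences we may assume that $\tau$, $\tau^*$ and $\delta$ converge. We use the same letters for their limits.

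*Step 2: The law of $W$.* The contractions of $f$ have Frobenius norm at most $\max_r\|f_{[r]}\|\,\|f\|_F\to0$. The same holds for linear combinations of $f$ and $f^*$. Hence $(W,W^*)$ is asymptotically centered bivariate normal under $Q$.

Under $P$, write $y=\Lambda z$, where $\Lambda=(I+\Delta)^{1/2}$ and $z$ is standard normal and independent of $\omega$. Expanding the Hermite tensor gives

$$
W=\langle\Lambda^{\otimes4}f,H_4(z)\rangle+6\langle\Lambda(f_{[2]}\Delta)\Lambda,\ zz'-I\rangle+3\langle\Delta,f_{[2]}\Delta\rangle.
$$

The first term is $\langle f,H_4(z)\rangle+o_P(1)$, because $\|\Delta\|\to0$. On $\{\|\Delta\|\le1\}$, the second has conditional mean zero and variance at most $C(d/K)^2\|\Delta\|_F^2$. It is $o_P(1)$ because $E\|\Delta\|_F^2\le d^2/K$. The third has mean $K^{-1}\langle f,E\zeta^{\otimes4}\rangle=24\|f\|_F^2$, and its variance vanishes by (S.3) and (S.4). Thus $W\to N(\tau^2,\tau^2)$ under $P$.

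*Step 3: A truncated second moment.* The Poisson moment formula gives

$$
E\operatorname{tr}\Delta^4=2K^{-2}\operatorname{tr}\{(EM^2)^2\}+u_0+K^{-3}E\operatorname{tr}M^4\le3d^3/K^2+d^4/K^3=O(1).
$$

For fixed $H$, let $\Omega$ be the event

$$
\operatorname{tr}\Delta^4\le H,\qquad\|\Delta\|\le\epsilon_K,\qquad\big|\langle\Delta,\mathcal C\Delta\rangle-\|\mathcal C\|_F^2\big|\le\epsilon_K.
$$

If $\epsilon_K\to0$ slowly enough, (S.2) and (S.3) give $\Pr(\Omega^c)\le C/H+o(1)$.

Let $L=dP/dQ$ and $L_0=E_\omega\{1_\Omega\,dN(0,I+\Delta)/dQ\}$. Then $E_Q|L-L_0|=\Pr(\Omega^c)$, and a Gaussian integral gives

$$
E_QL_0^2=E\{1_\Omega1_{\tilde\Omega}\det(I-\Delta\tilde\Delta)^{-1/2}\}.
$$

On $\Omega\cap\tilde\Omega$ we have $\|\Delta\tilde\Delta\|_F^2\le H$ and $\|\Delta\tilde\Delta\|\le\epsilon_K^2$. The logarithmic series then gives, uniformly on this event,

$$
\det(I-\Delta\tilde\Delta)^{-1/2}=\exp\{\tfrac12\operatorname{tr}(\Delta\tilde\Delta)+\tfrac14U+o(1)\},\qquad U=\operatorname{tr}(\Delta\tilde\Delta\Delta\tilde\Delta),\quad|U|\le H.
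$$

We claim that $U=u_0+o_P(1)$. Given $\tilde\Delta$, apply (S.3) to $\mathcal AX=\tilde\Delta X\tilde\Delta$, which has norm at most $\|\tilde\Delta\|^2$. This shows that $U-E(U\mid\tilde\Delta)=o_P(1)$. The conditional mean is a quadratic form in $\tilde\Delta$ with operator $X\mapsto K^{-1}E(MXM)$, whose norm is at most $d/K$. A second use of (S.3) proves the claim.

For $b\in\{1/2,1\}$, the Poisson exponential formula gives, uniformly on $\tilde\Omega$,

$$
\log E\{e^{b\operatorname{tr}(\Delta\tilde\Delta)}\mid\tilde\Delta\}=KE(e^{bq}-1-bq\mid\tilde\Delta)=\tfrac12b^2\|\mathcal C\|_F^2+o(1).
$$

Here $q=\operatorname{tr}(M\tilde\Delta)/K$, so $|q|\le d/K$.

Fix $\epsilon>0$. On $\{|U-u_0|\le\epsilon\}$, use this identity with $b=1/2$. On the complement, use $|U|\le H$, the Cauchy–Schwarz inequality and $b=1$. Letting $\epsilon\to0$ and using (S.5), we find

$$
\limsup E_QL_0^2\le e^{\tau^2}.
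$$

If $H\to\infty$ slowly enough, this bound persists and $E_Q|L-L_0|\to0$.

*Step 4: The likelihood ratio.* Put $\varphi(u)=e^{u-\tau^2/2}$ and $\varphi_b=\min(\varphi,b)$, and let $Z\sim N(0,\tau^2)$. By Step 2,

$$
E_Q\{L_0\varphi_b(W)\}=E_P\varphi_b(W)+o(1)\to E\varphi_b(Z+\tau^2)=E\{\varphi(Z)\varphi_b(Z)\}.
$$

Since $E\varphi(Z)^2=e^{\tau^2}$, Step 3 implies

$$
\limsup E_Q\{L_0-\varphi_b(W)\}^2\le E\{\varphi(Z)-\varphi_b(Z)\}^2.
$$

The right side tends to zero as $b\to\infty$, which proves the expansion of $L$.

Apply the same $L^1$ approximation to the twin. If $(Z,Z^*)$ is the limit of $(W,W^*)$ under $Q$, then

$$
E_Q\min(L,L^*)\to E\min\big(e^{Z-\tau^2/2},\,e^{Z^*-\tau^{*2}/2}\big)=2\Phi(-\delta/2).
$$

The last equality is the overlap of two standard Gaussian distributions whose means are a distance $\delta$ apart, since $\mathrm{var}(Z-Z^*)=\delta^2$. ∎

### S4. Proof of Results 4 and 5

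*Resolution of a cross.* Define $X:L^2(\mu)\to\mathbb R^n$ by $X\phi=\int x\phi\,d\mu$, so that $A=XX^*$. The minimum norm property of least squares gives, for every $\phi$,

$$
x(s)'(A+I)^{-1}x(s)\le\|\phi\|^2+|x(s)-X\phi|^2.
$$

Take $\phi$ to be $J$ times the indicator of the window containing $s$. Then $\|\phi\|^2=J$. Only individuals with a crossover in that window contribute to the second term, each by at most $4\nu$. The number of crossovers in a window is Poisson with mean $\nu n\ell/J\le\nu J$. A Chernoff bound and a union bound over windows give

$$
\Pr(D>Cu)\le e^{-u}\qquad\text{for all }u\ge J.
\tag{S.6}
$$

The genotypes have the same law under all models, so err is the mean of its conditional value given the genotypes. Result 3 holds for every sequence of panels, and hence uniformly over panels with $D\le CJ$. For these, $\delta^2\le C(n\ell)^{3/2}/K^2$. This proves part (i).

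*Reduction to a kernel.* For part (ii), put $k_g(s,u)=x(s)'(A+I/g)^{-1}x(u)$. In the basis $a_t$, the whitened effects of two QTLs satisfy

$$
\langle\zeta,\tilde\zeta\rangle=\sum_t(a_t'\xi)(a_t'\tilde\xi)\,k_{g_t}(s,\tilde s).
$$

Consequently,

$$
\delta^2=\frac1{24K^2}\sum_{\mathbf t}(\kappa_{\mathbf t}-\kappa^*_{\mathbf t})^2\iint\prod_{r=1}^4k_{g_{t_r}}\,d\mu\,d\mu.
\tag{S.7}
$$

As an operator on $L^2(\mu)$, we have $k_g=I-(I+g\mathcal K)^{-1}$, where $\mathcal K=X^*X=\sum_ix_i\otimes x_i$. We compare it with $\bar k_g=I-\Pi$, where $\Pi=(I+gE\mathcal K)^{-1}$.

*The population kernel.* Put $\gamma^2=4+4gn/\ell$ and $\varrho=(\gamma-2)/(\gamma+2)$. The operator $E\mathcal K$ has kernel $ne^{-2|s-u|}$ on each chromosome. So $p=\bar k_g\phi$ solves

$$
-p''+\gamma^2p=(\gamma^2-4)\phi,\qquad p'(0)=2p(0),\qquad p'(1)=-2p(1),
$$

where primes here denote derivatives. For $s\le u$ on the same chromosome, the Green function gives

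$$
\bar k_g(s,u)=\frac{\ell(\gamma^2-4)}{2\gamma}\,e^{-\gamma(u-s)}\,
\frac{(1+\varrho e^{-2\gamma s})(1+\varrho e^{-2\gamma(1-u)})}{1-\varrho^2e^{-2\gamma}}.
\tag{S.8}
$$

The kernel vanishes between chromosomes.

Since $\ell=o(n)$, we have $\gamma\to\infty$, and the first factor in (S.8) is asymptotic to $\ell\gamma/2\sim\sqrt{gn\ell}$. The last factor is bounded, is at least one, and tends to one away from the chromosome ends. Integration yields

$$
\iint\prod_{r=1}^4\bar k_{g_{t_r}}\,d\mu\,d\mu\sim(n\ell)^{3/2}\,\frac{\prod_r\sqrt{g_{t_r}}}{\sum_r\sqrt{g_{t_r}}}.
\tag{S.9}
$$

*The sample kernel.* For an interval $\mathcal I$ within a chromosome, (S.8) gives

$$
\ell\langle1_{\mathcal I},\bar k_g1_{\mathcal I}\rangle\ge(1-4/\gamma^2)(|\mathcal I|-1/\gamma).
$$

Hence $\langle1_{\mathcal I},\Pi1_{\mathcal I}\rangle\le3/(\ell\gamma)$.

On a chromosome with $N$ crossovers, $x_i$ is a combination of $N+1$ such indicators with bounded coefficients. That chromosome contributes at most $C(1+N)^2/(\ell\gamma)$ to $\langle x_i,\Pi x_i\rangle$. Summing over chromosomes gives $E\langle x_i,\Pi x_i\rangle^2\le C/\gamma^2$. By independence of individuals, the operator $\Xi=g\Pi^{1/2}(\mathcal K-E\mathcal K)\Pi^{1/2}$ therefore satisfies

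$$
E\|\Xi\|_F^2\le Cn/\gamma^2\le C\ell.
$$

Now

$$
\bar k_g-k_g=\Pi^{1/2}\{(I+\Xi)^{-1}-I\}\Pi^{1/2},
$$

and this operator has norm at most one because $0\preceq k_g,\bar k_g\preceq I$. Split the middle factor according to whether the eigenvalues of $\Xi$ lie in $[-1/2,1/2]$. The part from that interval has operator norm at most one and Frobenius norm at most $2\|\Xi\|_F$. The other part then has operator norm at most two, and its rank is at most $4\|\Xi\|_F^2$. Thus

$$
\|k_g-\bar k_g\|_F\le6\|\Xi\|_F=O_P(\sqrt\ell).
$$

By (S.6) and (S.8), both kernels are bounded pointwise by $CJ$ with probability tending to one. Their squared Frobenius norms are at most their traces, hence at most $CJ$. Replacing the four factors one at a time changes each integral in (S.7) by $O_P(J^2\sqrt{J\ell})=o_P(J^3)$. With (S.9), this gives $\delta\to\delta_\infty$ in probability. Part (ii) follows from Result 3 and bounded convergence.

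*Result 5.* Sufficiency is Result 2. For necessity, take a separated model with an edge $v\to t$ and independent errors with variances proportional to $Ew_t$. Take its twin from Section 3 with $t$ before $v$. Both are separated and have independent errors, and their graphs differ. If $n\ell/K^{4/3}$ is bounded along a subsequence, part (i) shows that no estimator is consistent at both. ∎

### S5. Proof of Result 6

We use the notation of S3. By the Mecke equation,

$$
EN_{\mathcal W}(\hat{\mathcal S})=K\Pr\{w\in\mathcal W,\ s\in\hat{\mathcal S}(y^+)\},
\tag{S.10}
$$

where $y^+$ is the data after adding one independent QTL $(s,w,\xi)$.

Apply (S.6) with $u=J+2\log K$. Outside an event of probability at most $K^{-2}$, we may take $d=C(J+\log K)=o(K/\log K)$. Inequality (S.2) does not require $d^3=O(K^2)$. Since $n\le K^2$ eventually, it gives $\|\Delta\|\le1/2$ outside a further event of probability $o(1/K)$.

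Condition on genotypes and $\omega$ outside these events, and on $(s,w)$. The laws of $y$ and $y^+$ are $N(0,I+\Delta)$ and $N(0,I+\Delta+M/K)$. The matrix

$$
M_0=K^{-1}(I+\Delta)^{-1/2}M(I+\Delta)^{-1/2}
$$

has rank at most $T$ and norm at most $2d/K$. The likelihood ratio of the second law to the first, evaluated at $y^+$, is distributed as $\det(I+M_0)^{-1/2}\exp(z'M_0z/2)$ with $z$ standard normal. It therefore exceeds $\exp\{10d(\log K)/K\}=1+o(1)$ with probability at most $\Pr(\chi_T^2>10\log K)=o(1/K)$.

It follows that, uniformly over measurable sets $\mathcal E$,

$$
\Pr(y^+\in\mathcal E)\le\{1+o(1)\}\Pr(y\in\mathcal E)+o(1/K).
$$

Insert this in (S.10), and use the independence of $(s,w)$ from the original data. ∎

### S6. Proof of Result 7

It suffices to show that each model is within total variation distance $Cn^{3/2}/K$ of the infinitesimal model run under the same design. We may assume that $n/K$ is below a small constant, since otherwise the bound is trivial. Condition on the experimenter's external randomness, so that $x_i$ is a function of $y_1,\dots,y_{i-1}$.

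*Interpolation.* For $0\le\alpha\le1$, keep a Poisson number of QTLs with mean $\alpha K$, with effects still scaled by $K^{-1/2}$. Add an independent infinitesimal component with genetic covariance $(1-\alpha)G$. For fixed genotypes, the density is

$$
p_\alpha(y)=E\,\varphi(y-m;\Sigma_\alpha),\qquad\Sigma_\alpha=(1-\alpha)A\otimes G+I\otimes R,
$$

where $m$ is the contribution of the QTLs and $\varphi$ is the centered normal density. The law of the first $i$ phenotype vectors involves only the first $i$ genotypes. Multiplying conditional densities therefore shows that the same formula holds for the sequential design, with the genotypes evaluated along $y$.

For one further random QTL, put

$$
q=K^{-1/2}x(s)\otimes\xi,\qquad Z=q'\Sigma_\alpha^{-1}(y-m),\qquad V=q'\Sigma_\alpha^{-1}q.
$$

Adding this QTL multiplies $\varphi$ by $e^{Z-V/2}$. Differentiating the Poisson weights and the covariance gives

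$$
\partial_\alpha p_\alpha=E\{\varphi(y-m;\Sigma_\alpha)\,\Psi\},\qquad
\Psi=KE_{s,\xi}\{e^{Z-V/2}-1-\tfrac12(Z^2-V)\}.
\tag{S.11}
$$

Define

$$
r_2=e^{Z-V/2}-1-Z-\tfrac12(Z^2-V),\qquad r_3=r_2-\tfrac16(Z^3-3VZ).
$$

Since $\xi$ is symmetric, $\Psi=KE_{s,\xi}\,r_3$.

*Innovations.* Fix $\alpha<1$ and condition on the QTLs. Order the $nT$ measurements by individual, and let $\Sigma_\alpha=\Lambda\Lambda'$ be the Cholesky factorization. The coordinates $z_j$ of $\Lambda^{-1}(y-m)$ are independent standard normal innovations. The coordinate $v_j(s,\xi)$ of $v=\Lambda^{-1}q$ is determined by $z_1,\dots,z_{j-1}$. Moreover $Z=\sum_jv_jz_j$, and on every path

$$
V=\sum_jv_j^2\le\bar V:=Cn|\xi|^2/K,\qquad E_{s,\xi}\,vv'\preceq\frac{I}{(1-\alpha)K}.
$$

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$ under the law of $(s,\xi)$. The second bound gives the pathwise Bessel inequality

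$$
\sum_j\langle F,v_j\rangle^2\le\frac{\langle F,F\rangle}{(1-\alpha)K}\qquad\text{for all }F\in L^2.
\tag{S.12}
$$

Realize the $z_j$ as the unit increments of a Brownian motion $\mathsf B$. Put

$$
Z(u)=\int_0^uv_{\lceil b\rceil}\,d\mathsf B_b,\qquad V(u)=\int_0^uv_{\lceil b\rceil}^2\,db,
$$

and define $r_2(u)$ and $r_3(u)$ from these. By Itô's formula, both are martingales starting at zero, and $dr_3=r_2\,v_{\lceil u\rceil}\,d\mathsf B_u$.

For fixed $(s,\xi)$, continue $Z$ as a Brownian motion until its quadratic variation reaches the deterministic value $\bar V$. Its final value is then $N(0,\bar V)$. The martingale property and the orthogonality of Hermite polynomials give

$$
E\,r_2(nT)^2\le\sum_{p\ge3}\bar V^p/p!\le\bar V^3e^{\bar V}.
$$

Since $\xi$ has Gaussian tails and $n/K$ is small, the mean of the right side over $\xi$ is at most $C(n/K)^3$.

*The variance of $\Psi$.* For $j-1<u\le j$, the function $v_j$ is known at time $u$. Thus $\langle r_2(u),v_j\rangle$ is the conditional expectation of $\langle r_2(nT),v_j\rangle$ at that time. Stochastic Fubini, the Itô isometry, Jensen's inequality and (S.12) now give

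$$
E\Psi^2=K^2\int_0^{nT}E\langle r_2(u),v_{\lceil u\rceil}\rangle^2\,du
\le K^2E\sum_j\langle r_2(nT),v_j\rangle^2\le\frac{Cn^3}{(1-\alpha)K^2}.
$$

This bound does not depend on the QTLs on which we conditioned. By (S.11),

$$
\int|p_1-p_0|\,dy\le\int_0^1E|\Psi|\,d\alpha\le\frac{Cn^{3/2}}K\int_0^1(1-\alpha)^{-1/2}\,d\alpha.
$$

The last integral is finite. Twins share the same $p_0$, so the triangle inequality completes the proof. ∎
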